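\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\bm{s}}
\newcommand{\sbar}{\overline{\bm{s}}}
\newcommand{\hb}{\hat\beta}

\title{Global Convergence to Mean Field Equilibrium in\\ Multi-Armed Bandit Games without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mean field bandit game, each of $N$ agents chooses arms by a logit rule with parameter $\beta$ and exploration rate $\eta$, and updates only the estimate of the arm it pulls. For $\theta$-Lipschitz rewards, Wang and Jia proved convergence to a unique mean field equilibrium (MFE) when $4\theta(1-\eta)\beta<1$. We show that the exact condition for this class is $\theta(1-\eta)\beta\le N/(N-1)$. We then show that in resource competition games, $\beta\theta$ may grow \emph{linearly with $N$}. If the reward of each arm is decreasing and convex in its load and its total payout is concave, learning converges almost surely from every initial state when $(1+2\lambda)\beta\theta\le 2N$ and exploration is absent or vanishing. Here $\lambda$ measures curvature and is zero for linear rewards. The constant $2$ is optimal, and under strict inequality a small fixed $\eta$ is allowed. For smooth decreasing rewards of arbitrary curvature, we obtain a range of order $N$ for two arms with any $\eta>0$, and for any number of arms with $\eta$ close to one.
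\end{abstract}

\section{Introduction}

Multi-armed bandits describe an agent who sees only the reward of the action it takes. When many agents use the same arms, each one changes the rewards that the others are trying to learn. Mean field models summarize this interaction by the fraction of agents on each arm. Gummadi \emph{et al.}~\cite{GJSY} analyzed such a game with binary rewards and regenerating agents.

Wang and Jia~\cite{WJ} treated continuous rewards without regeneration. Their main result (Theorems 2 and 4 there) gives a unique, globally attracting MFE when $4\theta(1-\eta)\beta<1$. For linear rewards that depend only on the load of the pulled arm, they relax this to $\theta(1-\eta)\beta<2$. For $\eta=0$ the learning rule is that of Cominetti, Melo and Sorin~\cite{CMS}, whose Theorem 10 gives global convergence in competition games when $\beta\theta<2N/(N-1)$. All of these are contraction conditions. They keep $(1-\eta)\beta\theta$ bounded however large the population is, so they apply only when agents react weakly to congestion.

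Less is known outside the contraction regime. For identical agents and $\beta\theta$ up to a constant multiple of $N$, the equilibrium is unique and \emph{locally} attracting~\cite{CMS}, and Bravo~\cite{Bravo} obtained convergence with positive probability for a variant of the rule. Dumett and Cominetti~\cite{DC} described the global dynamics for two agents and two arms. Wang~\cite{Wang} gave sharp thresholds for affine logit systems with exactly known payoffs. Other works change the rule by dividing each update by the probability of the pulled arm~\cite{LC,CGM}. The question we address is whether \emph{the unmodified rule converges globally in a large population that reacts strongly to rewards}.

There are three difficulties. First, an agent updates each arm at a rate that depends on its own state, so agents who face the same rewards can drift apart. Second, a nonlinear expected reward depends on all the individual policies and not only on their average. Third, the influence of a single agent cannot be neglected, because it is what destroys uniqueness when $\beta\theta$ reaches order $N$.

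We use a Lyapunov function that turns the unequal update rates into one factor per agent. Convexity of the reward and concavity of the total payout then cancel the interaction to first order, and entropy dissipation absorbs the remainder. For other rewards we prove directly that the agents synchronize. Our contributions are as follows.

\begin{itemize}
\item For arbitrary Lipschitz rewards we find the \emph{exact threshold} $\theta(1-\eta)\beta\le N/(N-1)$ (Theorem~\ref{thm:lip}).
\item Our main result (Theorem~\ref{thm:main}) gives \emph{global convergence for $\beta\theta$ of order $N$} under light exploration, for any number of arms and a nonlinear class of rewards that contains both test families of~\cite{WJ}. For linear rewards it reaches the exact threshold $2N$.
\item For \emph{fixed exploration and arbitrary curvature}, we prove global convergence in a range of order $N$ when there are two arms (Theorem~\ref{thm:two}) or exploration is heavy (Theorem~\ref{thm:heavy}). In the remaining cases we prove only convergence with high probability from a common initial state, for small stepsizes (Corollary~\ref{cor:common}).
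\end{itemize}

\section{Model and Setup}

We use the model of~\cite{WJ}, with $N\ge2$ agents and $M\ge2$ arms.

\subsection{State and Playing Policy}

Agent $i$ has a state $s^i\in[0,1]^M$, and the profile $\s=(s^1,\dots,s^N)$ lies in the cube $\mathcal C=[0,1]^{N\times M}$. An agent in state $u$ pulls arm $j$, independently of the others, with probability
\[
\sigma_j(u)=(1-\eta)\pi_j(u)+\frac{\eta}{M},\qquad
\pi_j(u)=\frac{e^{\beta u_j}}{Z(u)},\qquad Z(u)=\sum_l e^{\beta u_l},
\]
where $\beta>0$ and $0\le\eta<1$. We write
\[
q^i_j=\sigma_j(s^i),\qquad \hb=(1-\eta)\beta,\qquad
\sigma_{\min}=\frac{\eta+(1-\eta)e^{-\beta}}{M}\le q^i_j .
\]

\subsection{Mean Field Reward}

Let $f_j$ be the fraction of agents who pull arm $j$ in slot $n$. Each of them receives $r(f,j)\in[0,1]$ and sets
\[
s^i_j(n+1)=(1-\gamma_n)s^i_j(n)+\gamma_n r(f,j),
\]
leaving its other coordinates unchanged. The stepsizes $\gamma_n\in(0,1]$ are deterministic, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

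\begin{dfn}
A \emph{competition reward} has the form $r(f,j)=r_j(f_j)$, where $r_j:[0,1]\to[0,1]$ is $C^2$ and $-\theta\le r_j'<0$. It is a \emph{sharing reward} if, in addition, each $r_j$ is convex and each total payout $z\mapsto zr_j(z)$ is concave.
\end{dfn}

Both $1-\theta_jz$ and $1/(1+\theta_jz)$ are sharing rewards. For a competition reward put
\[
m_j=\min|r_j'|,\qquad \lambda=\max_j\frac{\max|r_j''|}{m_j},\qquad K=\frac{\theta}{\min_j m_j}.
\]
These numbers do not depend on $N$, and $m_j\le|r_j'|\le(1+\lambda)m_j$.

\subsection{Objective}

Let $R^i_j(\s)$ be the expected reward of agent $i$ given that it pulls arm $j$. The mean dynamics is the ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\dot s^i_j=q^i_j\,\bigl(R^i_j(\s)-s^i_j\bigr),
\end{equation}
which we consider on the forward invariant cube $\mathcal C$. As in Theorem 2 of~\cite{WJ}, equilibria are its rest points.

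\begin{dfn}
A profile $\sbar$ is an MFE if $R(\sbar)=\sbar$. It is \emph{globally stable} if it is Lyapunov stable and every solution of~\eqref{eq:ode} in $\mathcal C$ converges to it.
\end{dfn}

An MFE exists by Brouwer's theorem. We seek conditions under which it is globally stable, and hence unique.

\section{Uniqueness and Global Stability of MFE}

\subsection{Stochastic Approximation}

The learning rule is a Robbins--Monro scheme for~\eqref{eq:ode} with smooth drift and bounded martingale noise. Its limit set is therefore almost surely internally chain transitive, also in the presence of a bias that tends to zero. Such a set lies in any attractor whose basin it meets. See \cite[Propositions 4.1 and 4.2, Corollary 5.4, Theorem 5.7]{Benaim} and \cite[Theorem 2.2, Remark 2.3]{Bravo}. We use these facts in the following form.

\begin{lemma}\label{lem:sa}
Let $\sbar$ be an asymptotically stable MFE. Almost surely, if $\s(n)$ has a limit point in the basin of $\sbar$, then $\s(n)\to\sbar$. In particular, global stability implies almost sure convergence from every initial profile. The same holds if agent $i$ uses an exploration rate $\eta^i_n$ with $\eta^i_n\to\eta$.
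\end{lemma}

We also need two elementary estimates. In the first lemma, the $\ell_1$ bound is known~\cite{CF}, and the other bound follows from the Bhatia--Davis inequality~\cite{BD}. The second lemma is a quantitative form of Hoeffding's comparison with the binomial law~\cite{Hoeffding}. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:ratio}
Let $p,q$ be positive probability vectors, $a=\min_j q_j/p_j$ and $b=\max_j q_j/p_j$. Then
\[
\|q-p\|_1\le 2\,\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad
\sum_j\frac{(q_j-p_j)^2}{p_j}\le(\sqrt b-\sqrt a)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $X$ be a sum of independent Bernoulli variables with parameters $q_1,\dots,q_n$, whose average is $\mu$. If the second differences of $\phi:\{0,\dots,n\}\to\mathbb R$ are at most $c$ in absolute value, then
\[
\bigl|\E\phi(X)-\E\phi(\mathrm{Bin}(n,\mu))\bigr|\le\frac c2\sum_k(q_k-\mu)^2 .
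\]
\end{lemma}

For $\pi(u)$ and $\pi(u')$ we have $b/a\le e^{2\beta\|u-u'\|_\infty}$, so Lemma~\ref{lem:ratio} gives
\begin{equation}\label{eq:tanh}
2\|\sigma(u)-\sigma(u')\|_\infty\le\|\sigma(u)-\sigma(u')\|_1\le 2(1-\eta)\tanh\frac{\beta\|u-u'\|_\infty}{2}.
\end{equation}
Below, $D^+$ is the right derivative. For a maximum of finitely many $C^1$ functions, it equals the largest derivative among those that attain the maximum.

\subsection{Exact Threshold for Lipschitz Rewards}

We first determine how far the argument of~\cite{CMS,WJ} can go.

\begin{theorem}\label{thm:lip}
Suppose $|r(f,j)-r(f',j)|\le\theta\|f-f'\|_1$. If $\hb\theta\le N/(N-1)$, the MFE is globally stable, with exponential convergence of the ODE under strict inequality. If $\hb\theta>N/(N-1)$, $M$ is even and $\theta\le1/2$, then some such reward has several MFEs.
\end{theorem}

\begin{proof}
For $k\ne i$, $R^i_j$ is a linear function of the probability vector $q^k$ whose coefficients differ by at most $2\theta/N$. Subtracting their midpoint shows that it is $(\theta/N)$-Lipschitz in $\|\cdot\|_1$. Let $\sbar$ be an MFE and $d=\|\s-\sbar\|_\infty$. Changing the $N-1$ other agents one at a time and using~\eqref{eq:tanh},
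\[
\|R(\s)-\sbar\|_\infty\le\Psi(d):=2\theta(1-\eta)\tfrac{N-1}{N}\tanh(\beta d/2).
\]
Hence $D^+d\le-\sigma_{\min}(d-\Psi(d))$. Since $\Psi(d)<\frac{N-1}{N}\hb\theta d$ for $d>0$, both convergence claims follow.

For the converse, give half the arms the sign $\epsilon_j=1$ and the others $\epsilon_j=-1$, and let $r(f,j)=\frac12+\theta\epsilon_j\sum_l\epsilon_lf_l$. The profile $s^i_j=\frac12+\frac\theta N+\epsilon_j\theta\frac{N-1}Ny$ is an MFE whenever $y=(1-\eta)\tanh(\beta\theta\frac{N-1}Ny)$. This equation has three solutions when $\hb\theta>N/(N-1)$.
\end{proof}

Any further improvement must therefore use the structure of the reward.

\subsection{Uniqueness for Competition Rewards}

From now on $r$ is a competition reward. Define
\[
B_j(z)=\E\,r_j\Bigl(\frac{1+\mathrm{Bin}(N-1,z)}{N}\Bigr),\qquad z\in[0,1],
\]
and extend $B_j$ affinely to a $C^1$ function on $\mathbb R$. The derivative of a binomial average is the number of trials times an average of first differences, so
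\begin{equation}\label{eq:slope}
\tfrac{N-1}{N}\,m_j\le -B_j'\le\tfrac{N-1}{N}\min\{\theta,(1+\lambda)m_j\}.
\end{equation}
Let $w(\s)=\max_{i,k}\|s^i-s^k\|_\infty$, and let $\mathcal D=\{\s\in\mathcal C:w(\s)=0\}$ be the diagonal. The next theorem adapts the treatment of identical agents in~\cite{CMS} to policies with exploration.

\begin{theorem}\label{thm:unique}
If $\hb\theta\le2N$, the MFE is unique, has the form $\sbar=(\bar u,\dots,\bar u)$, and attracts every solution starting in $\mathcal D$. If $\hb\theta<2N$, it is locally exponentially stable. If $\hb\theta>2N$ and $\theta\le1$, the two-arm game $r_1(z)=r_2(z)=1-\theta z$ has several MFEs.
\end{theorem}

\begin{proof}
The diagonal is forward invariant, and on it the ODE reads $\dot u_j=\sigma_j(u)(B_j(\sigma_j(u))-u_j)$. Brouwer's theorem gives a rest point $\bar u$. If $u_j-\bar u_j=\|u-\bar u\|_\infty$, then $\sigma_j(u)\ge\sigma_j(\bar u)$, and so $B_j(\sigma_j(u))\le\bar u_j$. The opposite sign is symmetric. Hence $D^+\|u-\bar u\|_\infty\le-\sigma_{\min}\|u-\bar u\|_\infty$, and $\sbar$ attracts $\mathcal D$.

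Conditioning on the agents other than $i$ and $k$ gives $R^i_j-R^k_j=a(q^i_j-q^k_j)$ for some $a\in[0,\theta/N]$. At any MFE, \eqref{eq:tanh} then yields $w\le\frac\theta N(1-\eta)\tanh(\beta w/2)$. For $\hb\theta\le2N$ this forces $w=0$, which proves uniqueness.

Set
\begin{equation}\label{eq:alpha}
p_j=\sigma_j(\bar u),\qquad \alpha_j=-\frac{B_j'(p_j)}{N-1}\in\Bigl[\frac{m_j}N,\frac\theta N\Bigr],
\end{equation}
and let $P=\mathrm{diag}(p_j)$ and $A=\mathrm{diag}(\alpha_j)$. The Jacobian of $\sigma$ at $\bar u$ is $J=\hb(\mathrm{diag}\,\pi-\pi\pi^{\top})$, and $0\preceq J\preceq\frac{\hb}2I$ by Gershgorin's theorem. The linearized ODE is $\dot x^i=-P(x^i+AJ\sum_{k\ne i}x^k)$. It acts as $-PA(A^{-1}+(N-1)J)$ on common perturbations, and as $-PA(A^{-1}-J)$ on perturbations with $\sum_ix^i=0$. If $\hb\theta<2N$, each is minus a product of two positive definite matrices, so all eigenvalues are negative.

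In the two-arm game, $y_i=q^i_1-q^i_2$ satisfies $R^i_1-R^i_2=-\frac\theta N\sum_{k\ne i}y_k$. Thus $(y,-y,0,\dots,0)$ gives an MFE whenever $y=(1-\eta)\tanh(\beta\theta y/(2N))$. There are three solutions when $\hb\theta>2N$.
\end{proof}

\subsection{Global Convergence for Sharing Rewards}

Let $\mu_j=\frac1N\sum_iq^i_j$ and $v_j=\sum_i(q^i_j-\mu_j)^2$. Let $\mu_j^{-i}$ and $v_j^{-i}\le v_j$ be the mean and the sum of squared deviations over the agents other than $i$. Lemma~\ref{lem:avg}, applied to $\phi(k)=r_j((k+1)/N)$, gives
\begin{equation}\label{eq:RB}
|R^i_j-B_j(\mu_j^{-i})|\le\frac{\lambda m_j}{2N^2}\,v_j^{-i}.
\end{equation}
The following inequality replaces contraction. We keep the notation~\eqref{eq:alpha}, so that $\bar u_j=B_j(p_j)$.

\begin{lemma}\label{lem:key}
For a sharing reward, any profile $\s$ and any $\omega_1,\dots,\omega_N>0$,
\[
\sum_{i,j}\frac1{\alpha_j}\Bigl(\frac{q^i_j}{p_j}-\omega_i\Bigr)(R^i_j-\bar u_j)\le 2(1+2\lambda)H,
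\]
where $H=\sum_jH_j$ and $H_j=\sum_i\bigl(\sqrt{q^i_j/p_j}-\sqrt{\omega_i}\bigr)^2$.
\end{lemma}

\begin{proof}
\emph{Total payout.} Let $T_j(k)=kr_j(k/N)$, and let $X_j$ be the number of agents on arm $j$. Then
\[
\sum_iq^i_jR^i_j=\E T_j(X_j),\qquad NzB_j(z)=\E T_j(\mathrm{Bin}(N,z)).
\]
For a sharing reward, $2r_j'\le(zr_j)''\le0$. The second differences of $T_j$ therefore lie in $[-2(1+\lambda)m_j/N,\,0]$. In particular $zB_j(z)$ is concave on $[0,1]$, and its tangent at $p_j$ gives
\[
z(B_j(z)-\bar u_j)\le-(N-1)\alpha_jp_j(z-p_j).
\]
Together with Lemma~\ref{lem:avg} and $\alpha_j\ge m_j/N$, this yields
\begin{equation}\label{eq:I}
\sum_i\frac{q^i_j}{\alpha_jp_j}(R^i_j-\bar u_j)\le-N(N-1)(\mu_j-p_j)+(1+\lambda)\frac{v_j}{p_j}.
\end{equation}

\emph{Individual reward.} Since $r_j$ is convex, so is $B_j$. Its tangent at $p_j$ and~\eqref{eq:RB} give
\begin{equation}\label{eq:II}
-\frac{R^i_j-\bar u_j}{\alpha_j}\le(N-1)(\mu_j^{-i}-p_j)+\frac{\lambda v_j}{2N}.
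\end{equation}
Multiply~\eqref{eq:II} by $\omega_i$, sum over $i$, add~\eqref{eq:I}, and sum over $j$. The linear terms vanish because $\mu$, $\mu^{-i}$ and $p$ are probability vectors. With $\Omega=\frac1N\sum_i\omega_i$, the left side of the lemma is thus at most
\begin{equation}\label{eq:rest}
(1+\lambda)\sum_j\frac{v_j}{p_j}+\frac\lambda2\sum_j\Omega v_j .
\end{equation}

\emph{Remainders.} Apply Lemma~\ref{lem:ratio} to $p$ and $q^i$, and use $(\sqrt b-\sqrt a)^2\le2(\sqrt b-\sqrt{\omega_i})^2+2(\sqrt a-\sqrt{\omega_i})^2$. If $a\ne b$, these two ratios belong to different arms. Hence
\begin{equation}\label{eq:chi}
\sum_j\frac{v_j}{p_j}\le\sum_{i,j}\frac{(q^i_j-p_j)^2}{p_j}\le2H .
\end{equation}
The triangle inequality in $\mathbb R^N$ gives $\sqrt{N\Omega}\le\sqrt{N\mu_j/p_j}+\sqrt{H_j}$, so $\Omega\le\frac{3}{2p_j}+\frac{3H_j}{N}$. Since $v_j\le N/4$, \eqref{eq:chi} implies $\sum_j\Omega v_j\le3H+\frac34H\le4H$. Therefore~\eqref{eq:rest} is at most $2(1+\lambda)H+2\lambda H$.
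\end{proof}

\begin{theorem}\label{thm:main}
For every sharing reward and every $\beta>0$ there is $\eta_0>0$, independent of $N$, with the following property. If
\begin{equation}\label{eq:cond}
(1+2\lambda)\beta\theta\le2N\,(1-\eta/\eta_0),
\end{equation}
then the MFE is globally stable, and $\s(n)\to\sbar$ almost surely from every initial profile. If moreover
\[
\Gamma:=1-\frac{(1+2\lambda)\beta\theta}{2N}>0,
\]
then solutions of the ODE satisfy $\|\s(t)-\sbar\|_2\le Ce^{-c\Gamma t}\|\s(0)-\sbar\|_2$, with $c,C>0$ independent of $N$.
\end{theorem}

\begin{proof}
In this proof, $c$ and $C$ denote positive constants that depend only on $\beta$, $M$, $\theta$ and the $r_j$. Condition~\eqref{eq:cond} says that $\eta\le\Gamma\eta_0$. It implies $\hb\theta\le2N$, so Theorem~\ref{thm:unique} applies. Put
\[
x^i_j=\beta(s^i_j-\bar u_j),\qquad \omega_i=\frac{Z(\bar u)}{Z(s^i)},\qquad y^i_j=\ln\frac{q^i_j}{p_j\omega_i}.
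\]
On $\mathcal C$ we have $|x^i_j|\le\beta$ and $|\ln\omega_i|\le\beta$.

Since $\pi_j(s^i)=\pi_j(\bar u)\,\omega_ie^{x^i_j}$, we have $y^i_j-x^i_j=\psi_j(s^i)-\psi_j(\bar u)$, where $\psi_j=\ln(\sigma_j/\pi_j)$. Now $\nabla\psi_j=-\frac{\eta}{M\sigma_j}\nabla\ln\pi_j$, with $M\sigma_j\ge e^{-\beta}$ and $\|\nabla\ln\pi_j\|_1\le2\beta$. Thus
\begin{equation}\label{eq:xy}
\|y^i-x^i\|_\infty\le2e^\beta\eta\,\|x^i\|_\infty .
\end{equation}

Define the Lyapunov function
\[
V(\s)=\sum_{i,j}\frac{x^i_j+e^{-x^i_j}-1}{\beta N\alpha_jp_j}.
\]
By~\eqref{eq:alpha}, $c\|x\|_2^2\le V\le C\|x\|_2^2$. Along~\eqref{eq:ode},
\begin{equation}\label{eq:Vdot}
\dot V=\sum_{i,j}\frac{q^i_j}{N\alpha_jp_j}\bigl(1-e^{-x^i_j}\bigr)\Bigl(R^i_j-\bar u_j-\frac{x^i_j}\beta\Bigr).
\end{equation}

We replace $x$ by $y$ in both brackets, which changes nothing if $\eta=0$. In general, each bracket changes by at most $C\eta\|x^i\|_\infty$, by~\eqref{eq:xy}. Also
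\[
|R^i_j-\bar u_j|\le\frac\theta N\sum_k|q^k_j-p_j|\le\frac CN\sum_k\|x^k\|_\infty ,
\]
so each bracket has absolute value at most $C(\|x^i\|_\infty+\frac1N\sum_k\|x^k\|_\infty)$. The prefactors are bounded by $C$. By Cauchy--Schwarz, the replacement changes~\eqref{eq:Vdot} by at most $C\eta\|x\|_2^2$.

After the replacement we can use the identity $\frac{q^i_j}{p_j}(1-e^{-y^i_j})=\frac{q^i_j}{p_j}-\omega_i$. Let
\[
G=\sum_{i,j}\Bigl(\frac{q^i_j}{p_j}-\omega_i\Bigr)y^i_j=\sum_{i,j}\omega_i\bigl(e^{y^i_j}-1\bigr)y^i_j ,
\]
a sum of nonnegative terms. Lemma~\ref{lem:key} and $N\alpha_j\le\theta$ give
\begin{equation}\label{eq:diss}
\dot V\le\frac{2(1+2\lambda)}NH-\frac{G}{\beta\theta}+C\eta\|x\|_2^2
=-\frac{G-4(1-\Gamma)H}{\beta\theta}+C\eta\|x\|_2^2 .
\end{equation}
Cauchy--Schwarz applied to $\int_a^bt^{-1/2}dt$ shows that $(b-a)\ln(b/a)\ge4(\sqrt b-\sqrt a)^2$, strictly if $a\ne b$. Hence $G\ge4H$, strictly unless $y=0$.

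If $\Gamma=0$, then $\eta=0$ and $y=x$. So~\eqref{eq:diss} gives $\dot V<0$ away from $\sbar$, and global stability follows.

Now let $\Gamma>0$. If $\eta_0\le e^{-\beta}/4$, then~\eqref{eq:xy} gives $\frac12\|x^i\|_\infty\le\|y^i\|_\infty\le\frac32\beta$, whence $G\ge c\|x\|_2^2$. Therefore $\dot V\le-(c\Gamma-C\eta)\|x\|_2^2$. Choose also $\eta_0\le c/(2C)$, with the constants of this last inequality. As $\eta\le\Gamma\eta_0$, we obtain $\dot V\le-c'\Gamma V$ with $c'>0$ independent of $N$. This proves the exponential bound. In both cases Lemma~\ref{lem:sa} gives almost sure convergence.
\end{proof}

For linear rewards and $\eta=0$, condition~\eqref{eq:cond} is $\beta\theta\le2N$. This is $N$ times the range of~\cite[Corollary 1]{WJ}, and Theorem~\ref{thm:unique} shows that it cannot be enlarged. The same Lyapunov function controls the discrete process.

\begin{corollary}
In Theorem~\ref{thm:main}, let $\Gamma\ge\Gamma_0>0$ and $\gamma_n=(n+1)^{-\tau}$ with $\frac12<\tau<1$. Then $\frac1N\E\|\s(n)-\sbar\|_2^2=O(n^{-\tau})$, uniformly in $N$ and in the initial profile.
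\end{corollary}

\begin{proof}
The Hessian of $V$ is diagonal with entries at most $C$. In slot $n$ each agent moves one coordinate by at most $\gamma_n$. By Taylor's formula, $e_n=\E V(\s(n))/N$ satisfies $e_0\le C$ and $e_{n+1}\le(1-c\Gamma_0\gamma_n)e_n+C\gamma_n^2$. This recursion does not involve $N$. Since $\gamma_n-\gamma_{n+1}=o(\gamma_n^2)$, induction gives $e_n=O(\gamma_n)$.
\end{proof}

\section{Synchronization and Model Extension}

The constant $\eta_0$ obtained above is exponentially small in $\beta$. In this section we treat larger exploration rates, and we drop the convexity assumptions except in Section~\ref{sec:vanish}.

\subsection{Two Arms}

Suppose $\hb\theta<2N$. Then global stability follows once $w(\s(t))\to0$ along every solution. Indeed, the limit set of such a solution is a compact invariant subset of $\mathcal D$. By Theorem~\ref{thm:unique} it contains $\sbar$, and local stability gives exponential convergence.

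We first show that agents with close states face nearly the same load. Put $\varepsilon=(1+\lambda)\hb\theta/(2N)$. We claim that
\begin{equation}\label{eq:load}
|B_j^{-1}(R^i_j)-\mu_j|\le\varepsilon w/\theta,\qquad\text{and hence}\qquad |R^i_j-B_j(\mu_j)|\le\varepsilon w .
\end{equation}
To see this, let $\Delta=\max_iq^i_j-\min_iq^i_j$, which is at most $\min\{1,\hb w/2\}$ by~\eqref{eq:tanh}. Then $|\mu_j^{-i}-\mu_j|\le\Delta/N$ and $v_j^{-i}\le(N-1)\Delta^2$. By~\eqref{eq:slope} and~\eqref{eq:RB}, $|B_j^{-1}(R^i_j)-\mu_j^{-i}|\le\lambda\Delta/N$. Adding the two bounds proves~\eqref{eq:load}.

The next two proofs use maximum principles of the kind familiar from consensus dynamics~\cite{HT}.

\begin{theorem}\label{thm:two}
For any competition reward with $M=2$, the MFE is globally stable, with exponential convergence of the ODE, if $2(1+\lambda)^3\hb\theta<\sigma_{\min}N$. In particular, $4(1+\lambda)^3\hb\theta\le\eta N$ suffices.
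\end{theorem}

\begin{proof}
Express each estimate and each expected reward as the load on arm $1$ that would produce it:
\[
g^i_1=B_1^{-1}(s^i_1),\quad g^i_2=1-B_2^{-1}(s^i_2),\quad
h^i_1=B_1^{-1}(R^i_1),\quad h^i_2=1-B_2^{-1}(R^i_2).
\]
By~\eqref{eq:slope} and the mean value theorem, $\dot g^i_j=\nu^i_j(t)(h^i_j-g^i_j)$, where $\nu^i_j$ lies between $\nu_0=\sigma_{\min}/(1+\lambda)$ and $\nu_1=1+\lambda$. Since $q^i_1$ increases with $s^i_1-s^i_2$, the derivative $\dot\mu_1$ is a combination of the numbers $g^i_j-h^i_j$ with positive coefficients.

Let $W=\max_{i,j}g^i_j-\min_{i,j}g^i_j$ and $W^*=\limsup_{t\to\infty}W<\infty$. As $w\le\theta W$, \eqref{eq:load} gives $|h^i_j-\mu_1|\le\varepsilon W$. Fix $\zeta>\varepsilon W^*$, and take $t$ so large that $|h^i_j-\mu_1|\le\zeta$. Define
\[
U=\max\{\max_{i,j}g^i_j,\ \mu_1-\zeta\},\qquad L=\min\{\min_{i,j}g^i_j,\ \mu_1+\zeta\}.
\]
If $g^i_j=U$, then $\dot g^i_j\le\nu^i_j(\mu_1+\zeta-U)$. If $\mu_1-\zeta=U$, then $g^i_j\le h^i_j$ for all $i,j$, and so $\dot\mu_1\le0$. These two cases and their mirror images give
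\[
D^+U\le2\nu_1\zeta-\nu_0(U-\mu_1+\zeta),\qquad
D^+(-L)\le2\nu_1\zeta-\nu_0(\mu_1+\zeta-L).
\]
Adding them, $D^+(U-L)\le4\nu_1\zeta-\nu_0(U-L)$. Since $W\le U-L$, we get $W^*\le4\nu_1\zeta/\nu_0$. Letting $\zeta\downarrow\varepsilon W^*$ gives $W^*\le(4\nu_1\varepsilon/\nu_0)W^*$. The hypothesis says that this factor is below one. Hence $W^*=0$ and $w\to0$.
\end{proof}

\subsection{Heavy Exploration}

With more arms, we can prove synchronization when the update rates are nearly equal.

\begin{theorem}\label{thm:heavy}
For any competition reward, the MFE is globally stable, with exponential convergence of the ODE, if $2(1+\lambda)\hb\theta\le N$ and $14M^2K^{2M}(1-\eta)\le\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:heavy}. The second condition puts $\eta$ very close to one, but it involves neither $\beta$ nor $N$. So $\hb\theta$, which contraction keeps bounded, may again be of order $N$.

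\subsection{Vanishing Exploration}\label{sec:vanish}

Wang and Jia also consider individual exploration rates $\eta^i_n\to0$. With a common $\beta$, Lemma~\ref{lem:sa} and Theorem~\ref{thm:main} at $\eta=0$ give the following.

\begin{corollary}
For a sharing reward with $(1+2\lambda)\beta\theta\le2N$ and any rates $\eta^i_n\to0$, the profile $\s(n)$ converges almost surely to the unique MFE of the game with $\eta=0$.
\end{corollary}

\subsection{Common Initial State}

A weaker conclusion holds for all $M$, all $\eta$ and all curvatures.

\begin{corollary}\label{cor:common}
For a competition reward with $\hb\theta<2N$, there is a constant $C$, depending on the game but not on the stepsizes, such that $\Pr(\s(n)\to\sbar)\ge1-C\sum_n\gamma_n^2$ whenever $\s(0)\in\mathcal D$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:unique}, the basin of $\sbar$ is open in $\mathcal C$ and contains $\mathcal D$. Choose $\rho>0$ so that it contains $\mathcal K=\{\s\in\mathcal C:\mathrm{dist}(\s,\mathcal D)\le2\rho\}$. Choose $T$ so that all solutions starting in $\mathcal K$ are within $\rho$ of $\sbar$ from time $T$ on. Divide the slots into blocks whose stepsizes sum to a number in $[T,T+1]$.

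By Doob's inequality, the stepsize-weighted noise martingale stays below $\delta$ in norm, except with probability $O(\delta^{-2}\sum\gamma_n^2)$. On that event, Gronwall's inequality shows that each block ends within $C_T(\delta+\sum\gamma_n^2)$ of the ODE solution started at the beginning of the block. Take $\delta=\rho/(2C_T)$. We may assume $\sum\gamma_n^2\le\delta$, since otherwise the claim is trivial for $C\ge1/\delta$. By induction every block starts in $\mathcal K$, and Lemma~\ref{lem:sa} applies.
\end{proof}

\section{Evaluation on the Test Games}

The experiments in~\cite{WJ} use $M=4$ and $N\in\{50,100,200\}$. The rewards are $1/(1+\theta_jz)$ with $\theta=0.5$, and $1-\theta_jz$ with $\theta=1$, where $\theta_j\in[0.8\theta,\theta]$. In the first family $\lambda\le2\theta(1+\theta)^2=2.25$, and in the second $\lambda=0$. Table~\ref{tab} compares the proved ranges.

\begin{table}[h]
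\centering
\begin{tabular}{llccc}
\toprule
Reward & Result & $N=50$ & $N=100$ & $N=200$\\
\midrule
Nonlinear & \cite{WJ} & 0.5 & 0.5 & 0.5\\
 & \cite{CMS} & 4.08 & 4.04 & 4.02\\
 & Theorem~\ref{thm:main} & 36.3 & 72.7 & 145.4\\
Linear & \cite{WJ} & 2 & 2 & 2\\
 & \cite{CMS} & 2.04 & 2.02 & 2.01\\
 & Theorem~\ref{thm:main} & 100 & 200 & 400\\
\bottomrule
\end{tabular}
\caption{Upper end of the range of $\beta$ with proved global convergence, for $\eta=0$.}\label{tab}
\end{table}

Wang and Jia also simulate these games with $\eta=0.2$ and $\beta=30$ or $40$, and interpret the different levels reached as different MFEs. There $\hb\theta$ equals $12$ or $32$, which is below $2N$. By Theorem~\ref{thm:unique}, the ODE has exactly one rest point in each of these games. Slow transients are a plausible explanation of the plots, since $2000$ slots with $\gamma_n=1/(n+1)$ amount to less than nine units of ODE time.

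\section{Conclusion}

For general Lipschitz rewards, the exact range of global convergence is $(1-\eta)\beta\theta\le N/(N-1)$. For sharing rewards with light exploration the range grows linearly with the population, and for linear rewards without exploration it ends exactly at $\beta\theta=2N$. Linear growth also holds for all competition rewards with two arms or with heavy exploration. For $M\ge3$ we have not settled convergence from arbitrary initial profiles at intermediate exploration rates, such as $\eta=0.2$ above, or at low rates for rewards outside the sharing class.

\appendix

\section{Proofs of Lemmas~\ref{lem:ratio} and~\ref{lem:avg}}\label{app:lemmas}

For Lemma~\ref{lem:ratio}, assume $a<b$, since otherwise $p=q$. Under $p$, the ratio $\ell_j=q_j/p_j$ has mean one and lies in $[a,b]$. Bounding $|\ell-1|$ and $(\ell-1)^2$ by their chords on $[a,b]$ gives
\[
\E_p|\ell-1|\le\frac{2(b-1)(1-a)}{b-a},\qquad \E_p(\ell-1)^2\le(b-1)(1-a).
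\]
Both claims follow from $(b-1)(1-a)=a+b-1-ab\le(\sqrt b-\sqrt a)^2$.

For Lemma~\ref{lem:avg}, the function $F(q)=\E\phi(X)$ is symmetric and affine in each variable. For $k\ne l$ we therefore have $\partial_kF-\partial_lF=(q_l-q_k)\partial_k\partial_lF$. The mixed derivative is an average of second differences of $\phi$. Along the path $q_k(t)=\mu+t(q_k-\mu)$,
\[
\Bigl|\frac{d}{dt}F(q(t))\Bigr|
=\frac1n\Bigl|\sum_{k<l}(q_k-q_l)(\partial_kF-\partial_lF)(q(t))\Bigr|
\le\frac{ct}n\sum_{k<l}(q_k-q_l)^2=ct\sum_k(q_k-\mu)^2 .
\]
Integrate over $t\in[0,1]$. \qed

\section{Proof of Theorem~\ref{thm:heavy}}\label{app:heavy}

It suffices to show that $w\to0$. Put $\kappa=M(1-\eta)/\eta$. The hypotheses say that $\kappa\le1/(14MK^{2M})$ and $\varepsilon\le1/4$. Rescale time by $\eta/M$, so that the update rates become $1+\kappa\pi^i_j$, where $\pi^i_j=\pi_j(s^i)$.

\subsection{Comparison with a common estimate}

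Define $\xi$ and $z$ by $\xi(0)=0$ and $\dot\xi_j=z_j=B_j(\mu_j)-\xi_j$. Put $d^i_j=s^i_j-\xi_j$ and $e^i_j=R^i_j-B_j(\mu_j)$. All these functions are bounded, and a star denotes the upper limit of the sup norm as $t\to\infty$. We have
\[
\dot s^i_j=(1+\kappa\pi^i_j)(z_j+e^i_j-d^i_j),\qquad
\dot d^i_j=(1+\kappa\pi^i_j)(e^i_j-d^i_j)+\kappa\pi^i_jz_j .
\]
The second equation gives $d^*\le e^*+\kappa z^*$. Since $w\le2\|d\|_\infty$, \eqref{eq:load} gives $e^*\le d^*/2$. Thus $d^*\le2\kappa z^*$ and $e^*\le\kappa z^*$, and it remains to prove $z^*=0$.

Fix $\zeta>7\kappa z^*$. By the first equation and $\kappa\le1$, we have $|\dot s^i_j-z_j|\le\zeta$ for all large $t$. For a set $S$ of arms,
\[
\frac d{dt}\sum_{j\in S}q^i_j=\hb\sum_{j\in S,\ l\notin S}\pi^i_j\pi^i_l(\dot s^i_j-\dot s^i_l).
\]
Hence, for large $t$,
\begin{equation}\label{eq:gap}
z_j\ge z_l+2\zeta\ \text{ for all }j\in S,\ l\notin S
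\quad\Longrightarrow\quad \sum_{j\in S}\dot\mu_j\ge0 .
\end{equation}

\subsection{A maximum principle over sets of arms}

Let $\varphi_j(y)=B_j^{-1}(\xi_j+y)-\mu_j$. This function is decreasing and vanishes at $y=z_j$. By~\eqref{eq:slope}, $a\le-\varphi_j'\le Ka$, where $a=N/((N-1)\theta)$. For nonempty $S$, let $y_S(t)$ be the zero of $\sum_{j\in S}\varphi_j$. It is $C^1$ in $t$ by the implicit function theorem. Set
\[
\delta_\ell=\zeta K^{2\ell-1},\qquad b_\ell=\delta_1+\dots+\delta_{\ell-1},\qquad Y=\max_{S\ne\emptyset}\bigl(y_S+b_{|S|}\bigr).
\]
Singletons show that $Y\ge\max_jz_j$. Let $S$ attain the maximum, and write $\ell=|S|$ and $y=y_S$.

If $l\notin S$, maximality gives $y_{S\cup\{l\}}\le y-\delta_\ell$. Hence
\[
\varphi_l(y-\delta_\ell)\le-\sum_{j\in S}\varphi_j(y-\delta_\ell)\le-\ell a\delta_\ell ,
\]
and therefore
\begin{equation}\label{eq:out}
z_l\le y-\delta_\ell-\ell\delta_\ell/K\le y-(\ell+1)\zeta K^{2\ell-2}.
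\end{equation}
If $j\in S$ and $\ell\ge2$, maximality gives $y_{S\setminus\{j\}}\le y+\delta_{\ell-1}$. Hence
\[
\varphi_j(y)=-\sum_{k\in S\setminus\{j\}}\varphi_k(y)\ge-(\ell-1)Ka\delta_{\ell-1},
\]
and therefore
\begin{equation}\label{eq:in}
z_j\ge y-(\ell-1)\zeta K^{2\ell-2}.
\end{equation}
This also holds for $\ell=1$, where $z_j=y$.

By~\eqref{eq:out} and~\eqref{eq:in}, the set $S$ satisfies the hypothesis of~\eqref{eq:gap}. Differentiating the equation that defines $y_S$ gives
\[
\sum_{j\in S}\varphi_j'(y)\,(z_j+\dot y_S)=\sum_{j\in S}\dot\mu_j\ge0 .
\]
As $\varphi_j'<0$, we obtain
\[
\dot y_S\le-\min_{j\in S}z_j\le-Y+b_\ell+(\ell-1)\zeta K^{2\ell-2}\le-Y+2(M-1)K^{2M}\zeta .
\]
So $D^+Y\le-Y+2(M-1)K^{2M}\zeta$ for large $t$, and $\limsup_{t\to\infty}\max_jz_j\le2(M-1)K^{2M}\zeta$.

The total load is constant, so~\eqref{eq:gap} applied to complements gives the same implication for $(-z,-\mu)$. The argument above, with $-\varphi_j(-y)$ in place of $\varphi_j(y)$, then bounds $-z_j$ in the same way. Letting $\zeta\downarrow7\kappa z^*$, we conclude that
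\[
z^*\le14(M-1)K^{2M}\kappa\,z^*\le\frac{M-1}{M}\,z^* .
\]
Hence $z^*=0$, so $d^*=0$ and $w\to0$. \qed

\end{document}
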